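# A short proof of the field-of-values bound for block GMRES on Sylvester equations, and a correction to a rank identity for FOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the estimate of Robbé and Sadkane for block GMRES applied to $AX-XB=C$ when the fields of values of $A$ and $B$ are disjoint. The proof tests the GMRES orthogonality condition against the singular vectors of the previous residual and uses no convexity. We also examine their identity between the rank of the FOM residual and that of the last subdiagonal Arnoldi block, stated when FOM is defined and the earlier subdiagonal blocks are nonsingular. The identity is false as published. Under those hypotheses it holds for scalar $B$ and, once $A$, the initial residual and the step are fixed, for almost every $B$. Every nonscalar $B$ admits a counterexample.

**Keywords:** Sylvester equation, GMRES, FOM, field of values, singular vectors, breakdown

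**AMS subject classification:** 65F10

## 1. Introduction

Let $A\in\mathbb R^{N\times N}$, $B\in\mathbb R^{p\times p}$ and $C\in\mathbb R^{N\times p}$. We are concerned with the equation

$$\mathcal S(X):=AX-XB=C. \tag{1.1}$$

Krylov methods for (1.1) were developed by Hu and Reichel [8] and, in block form, by Simoncini [11]. Robbé and Sadkane [9] analyzed block GMRES and block FOM and stated two principal results. The first [9, proposition 4.1] bounds the GMRES residual by

$$\|R_m^g\|_{\rm F}\leqslant\Big(1-\frac{d^2}{\|\mathcal S\|^2}\Big)^{m/2}\|R_0\|_{\rm F} \tag{1.2}$$

when the fields of values of $A$ and $B$ are at distance $d>0$. The second [9, proposition 5.4], which their conclusion singles out as the main contribution, gives the rank of the FOM residual at a partial breakdown of block-Arnoldi.

The proof of (1.2) in [9] distinguishes two cases according to the symmetric parts of $A$ and $B$, establishes trace inequalities, and optimizes a Richardson polynomial. The shortest earlier route known to us applies the estimate of Elman [3,4] to $\mathcal S$; see [6, theorem 6.6] for a recent account of that estimate. This route first needs $|(\mathcal S(R),R)_{\rm F}|\geqslant d\|R\|_{\rm F}^2$, which rests on the convexity of fields of values [7, chapter 1].

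In this note we bypass that inequality and obtain (1.2) from a singular value decomposition and Bessel's inequality. Testing a Sylvester equation against singular vectors is an old device in perturbation theory (see Davis and Kahan [2]). The closest use we know is by Fasi and Hashemi [5, lemma 3], who use the leading singular pair to bound the separation of $A$ and $B$ in the spectral norm. Beattie [1, appendix] also bounds the separation by $d$. Here all the singular pairs of a residual serve as test directions for GMRES.

The second result cannot be given a simpler proof, because it is false as stated. We give a counterexample and prove a corrected version.

Section 2 defines the methods, section 3 proves (1.2), and section 4 treats the rank identity. No result of [9] is used in the proofs.

We assume exact arithmetic and, as in [9], that $\mathcal S$ is nonsingular. We write $(Y,Z)_{\rm F}=\operatorname{trace}(Z^*Y)$ for the Frobenius inner product. The induced norm of $\mathcal S$ is $\|\mathcal S\|$, and its adjoint $\mathcal S^{\rm adj}$ has the same norm. The field of values of a square matrix $E$ is $\mathcal F(E)=\{u^*Eu:\ u\text{ complex},\ \|u\|_2=1\}$. The coordinate vectors of $\mathbb R^N$ are $e_1,\dots,e_N$. A matrix is called scalar if it is a multiple of the identity.

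## 2. GMRES and FOM on the block Krylov subspace

Given $X_0$ with $R_0=C-\mathcal S(X_0)\neq0$, put $\mathcal K_0=\{0\}$ and

$$\mathcal K_m=\operatorname{Range}[R_0,AR_0,\dots,A^{m-1}R_0],\qquad \mathbb K_m=\{Z\in\mathbb R^{N\times p}:\ \operatorname{Range}(Z)\subset\mathcal K_m\}.$$

The columns of $ZB$ are combinations of those of $Z$, so

$$\mathcal S(\mathbb K_{m-1})\subset\mathbb K_m. \tag{2.1}$$

By induction, $\mathcal S^i(R_0)-A^iR_0\in\mathbb K_i$. Thus the powers of $\mathcal S$ generate the same spaces as the powers of $A$, and $\mathbb K_m$ is the search space of [9].

Both methods select an iterate in $X_0+\mathbb K_m$. The GMRES residual $R_m^g$ has minimal Frobenius norm, that is,

$$R_m^g\in R_0+\mathcal S(\mathbb K_m),\qquad R_m^g\perp_{\rm F}\mathcal S(\mathbb K_m), \tag{2.2}$$

with $R_0^g=R_0$. The FOM residual $R_m^f$ is required instead to have its columns orthogonal to $\mathcal K_m$.

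## 3. Convergence analysis

The following is [9, proposition 4.1], with the same hypothesis and the same constant.

**Proposition 3.1.** If $d=\operatorname{dist}(\mathcal F(A),\mathcal F(B))>0$, then (1.2) holds for every $m\geqslant1$.

*Proof.* Let $R=R_{m-1}^g$ and $D=R-R_m^g$. Write the singular value decomposition of $R$ as $R=\sum_i\sigma_iE_i$, with $\sigma_i>0$ and $E_i=u_iv_i^*$. The $E_i$ are orthonormal. They lie in $\mathbb K_m$, since $R$ does by (2.1) and $u_i\in\operatorname{Range}(R)$. Using (2.2), and then $Rv_i=\sigma_iu_i$ and $R^*u_i=\sigma_iv_i$, we get

$$(E_i,\mathcal S^{\rm adj}(D))_{\rm F}=(\mathcal S(E_i),R)_{\rm F}=v_i^*R^*Au_i-v_i^*BR^*u_i=\sigma_i\,(u_i^*Au_i-v_i^*Bv_i).$$

The last factor has modulus at least $d$, by the definition of $d$. Bessel's inequality therefore gives

$$d^2\|R\|_{\rm F}^2=d^2\sum_i\sigma_i^2\leqslant\|\mathcal S^{\rm adj}(D)\|_{\rm F}^2\leqslant\|\mathcal S\|^2\|D\|_{\rm F}^2=\|\mathcal S\|^2\big(\|R\|_{\rm F}^2-\|R_m^g\|_{\rm F}^2\big),$$

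where the final equality holds because $D\in\mathcal S(\mathbb K_m)$ is orthogonal to $R_m^g$. Hence

$$\|R_m^g\|_{\rm F}^2\leqslant\big(1-d^2/\|\mathcal S\|^2\big)\|R_{m-1}^g\|_{\rm F}^2 .$$

The factor is nonnegative, as the case $m=1$ shows, and (1.2) follows by induction. □

**Remark 3.2.**

1. The step-by-step use of residual minimization is classical [3,4]. The simplification lies in how $d$ enters. Elman's argument tests with the single matrix $R$, and so meets the sum $\sum_i\sigma_i^2(u_i^*Au_i-v_i^*Bv_i)$. A separate argument must exclude cancellation in this sum: the Toeplitz–Hausdorff theorem or, for real data, the reduction to two sign cases made in [9]. The block search space contains each $E_i$ separately. We can therefore add squared moduli, which cannot cancel, and only the definition of $d$ is needed.

2. The proof applies unchanged to complex $A$, $B$ and $C$.

3. The contraction holds at every step and its factor does not depend on $R_0$. Thus (1.2) also holds for restarted GMRES, with $m$ the total number of steps.

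## 4. Breakdown in block-Arnoldi

Let $q=\operatorname{rank}(R_0)$ and $N\geqslant(m+1)q$. Factor $R_0=V_1\Lambda_1$, where $V_1\in\mathbb R^{N\times q}$ has orthonormal columns and $\Lambda_1$ has rank $q$. After $m$ steps, block-Arnoldi gives

$$A\mathcal V_m=\mathcal V_m\mathcal H_m+V_{m+1}H_{m+1,m}[0,\dots,0,I_q].$$

Here $\mathcal V_m=[V_1,\dots,V_m]$, the matrix $[\mathcal V_m,V_{m+1}]$ has orthonormal columns, and $\mathcal H_m=\mathcal V_m^*A\mathcal V_m$ is block upper Hessenberg with $q\times q$ blocks $H_{i,j}$. We work under the hypothesis

$$H_{j+1,j}\text{ is nonsingular for }1\leqslant j<m. \tag{4.1}$$

Then $\operatorname{Range}(\mathcal V_m)=\mathcal K_m$ and

$$\operatorname{rank}(H_{m+1,m})=\dim\mathcal K_{m+1}-\dim\mathcal K_m. \tag{4.2}$$

Write the FOM iterate as $X_0+\mathcal V_m\mathcal Y$, where $\mathcal Y$ has $q\times p$ blocks $Y_1,\dots,Y_m$. Substitution into the Arnoldi relation turns the FOM condition and the residual into

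$$\mathcal S_m(\mathcal Y):=\mathcal H_m\mathcal Y-\mathcal YB=\begin{pmatrix}\Lambda_1\\0\end{pmatrix},\qquad R_m^f=-V_{m+1}H_{m+1,m}Y_m. \tag{4.3}$$

We say that FOM is defined if $\mathcal S_m$ is nonsingular, that is, if $\mathcal H_m$ and $B$ have no common eigenvalue.

Proposition 5.4 of [9] asserts that

$$\operatorname{rank}(R_m^f)=\operatorname{rank}(H_{m+1,m}) \tag{4.4}$$

whenever FOM is defined, (4.1) holds and $0<\operatorname{rank}(H_{m+1,m})<q$. The matrix $A$ is taken to be nonsingular there.

### 4.1. A counterexample

**Example 4.1.** Take $N\geqslant4$, $p=2$, $m=1$, $X_0=0$ and

$$A=\operatorname{tridiag}(1,4,1),\qquad B=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad C=[e_1,\ 4e_1+e_2].$$

Then $q=2$ and $V_1=[e_1,e_2]$. The spectra of $A$ and $\mathcal H_1$ lie in $[2,6]$, and that of $B$ is $\{-1,1\}$. Hence $A$, $\mathcal S$ and $\mathcal S_1$ are nonsingular. Since $AV_1-V_1\mathcal H_1=[0,e_3]$, the block $H_{2,1}$ has rank one. All the hypotheses of [9, proposition 5.4] are met.

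However, $X=[0,e_1]$ solves (1.1) and belongs to $\mathbb K_1$, so it is the FOM iterate. Thus

$$\operatorname{rank}(R_1^f)=0\neq1=\operatorname{rank}(H_{2,1}).$$

The argument in [9] treats the image of the Krylov space under $\mathcal S$ as a subspace of $\mathbb R^N$ of dimension $mq$. But $\mathcal S$ does not act on each column separately. In the example, the columns of the matrices in $\mathcal S(\mathbb K_1)$ span a space of dimension $3$, while $mq=2$. The underlying phenomenon is known: a Sylvester equation with a nonsingular right-hand side may have a singular solution (take $\varepsilon=0$ in [5, example 1]).

### 4.2. Cases where the identity holds

For scalar $B$, equation (1.1) is a linear system with several right-hand sides. Breakdown in that setting is studied in [10], and we claim no novelty for part (a) below.

**Proposition 4.2.** Fix $A$, $R_0$ and $m$ satisfying (4.1). Whenever FOM is defined, $\operatorname{rank}(R_m^f)\leqslant\operatorname{rank}(H_{m+1,m})$. Moreover:

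(a) If $B$ is scalar and FOM is defined, then (4.4) holds.

(b) There is a nonzero polynomial in the entries of $B$ outside whose zero set FOM is defined and (4.4) holds.

*Proof.* By (4.3), $\operatorname{rank}(R_m^f)=\operatorname{rank}(H_{m+1,m}Y_m)$. This gives the inequality, and shows that (4.4) holds if $\operatorname{rank}(Y_m)=q$.

(a) Let $B=\beta I$ and suppose that $Y_mw=0$. Block row $j$ of (4.3) gives

$$H_{j,j-1}Y_{j-1}w=\beta Y_jw-\sum_{i=j}^mH_{j,i}Y_iw,\qquad 2\leqslant j\leqslant m.$$

Taking $j=m,\dots,2$ in turn and using (4.1), we obtain $\mathcal Yw=0$. The first block row then gives $\Lambda_1w=0$. Hence $\operatorname{Null}(Y_m)\subset\operatorname{Null}(\Lambda_1)$, and $\operatorname{rank}(Y_m)=q$.

(b) The Arnoldi matrices do not depend on $B$. By Cramer's rule, $\Delta=\det\mathcal S_m$ and the entries of $\Delta Y_m$ are polynomials in the entries of $B$. Choose a real $\beta$ outside the spectrum of $\mathcal H_m$. By the proof of (a), some $q\times q$ minor $M$ of $\Delta Y_m$ is nonzero at $B=\beta I$. The product $\Delta M$ is the required polynomial. □

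### 4.3. Case where $B$ is not scalar

Part (a) does not extend to any other matrix $B$, even if the fields of values are assumed to be disjoint.

**Proposition 4.3.** Let $B$ be nonscalar, $m\geqslant1$ and $N\geqslant2m+2$. There are a nonsingular $A$ with $\mathcal F(A)\cap\mathcal F(B)=\emptyset$ and a matrix $C$ of rank $2$ such that, for $X_0=0$, hypothesis (4.1) holds, FOM is defined, and

$$\operatorname{rank}(H_{m+1,m})=1,\qquad R_m^f=0.$$

*Proof.* Since $B$ is not scalar, there are real vectors $z,w$ with $z^*w=0$ and $z^*Bw=1$. Put $T=B-\mu I$. Then $z^*T^mw$ is a polynomial in $\mu$ with leading term $m(-\mu)^{m-1}$. Choose $\mu>1+\|B\|_2$ at which it does not vanish. The rows $z^*$ and $z^*T^m$ are then linearly independent.

Let $L$ be the shift defined by $Le_j=e_{j+1}$ for $j<N$ and $Le_N=0$. Set

$$A=\mu I+L,\qquad X=\sum_{j=1}^m e_jz^*T^{m-j},\qquad C=\mathcal S(X).$$

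The set $\mathcal F(A)$ lies in the disk $|\lambda-\mu|\leqslant1$, which contains neither $0$ nor any point of $\mathcal F(B)$. The spectra of $A$ and $\mathcal H_m$ lie in $\mathcal F(A)$, so $A$, $\mathcal S$ and $\mathcal S_m$ are nonsingular.

The sum defining $C$ telescopes:

$$C=LX-XT=e_{m+1}z^*-e_1z^*T^m .$$

Thus $\operatorname{Range}(C)=\operatorname{Span}\{e_1,e_{m+1}\}$, and

$$\mathcal K_j=\operatorname{Span}\{e_1,\dots,e_j,\ e_{m+1},\dots,e_{m+j}\},\qquad 1\leqslant j\leqslant m+1.$$

This space has dimension $2j$ for $j\leqslant m$ and dimension $2m+1$ for $j=m+1$. Applying (4.2) at steps $1,\dots,m$ gives (4.1) and $\operatorname{rank}(H_{m+1,m})=1$. Finally, the solution $X$ belongs to $\mathbb K_m$, so it is the FOM iterate and $R_m^f=0$. □

## 5. Conclusion

For disjoint fields of values, the GMRES estimate of [9] follows in full from one identity for the singular pairs of the residual and Bessel's inequality. The FOM rank identity of [9] needs an additional hypothesis. When FOM is defined and (4.1) holds, it is valid for all data precisely when $B$ is scalar, and for fixed $A$, $R_0$ and $m$ it is valid for almost every $B$. The inequality $\operatorname{rank}(R_m^f)\leqslant\operatorname{rank}(H_{m+1,m})$ requires no further restriction on $B$. It is all that is needed to restart FOM with a smaller block, so that recommendation of [9] is unaffected.
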